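# A Square-Root Law for Torque Saturation in Constant-Rate GPOMDP with Linear Gaussian Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*—To learn the assistance of a power-assisted wheelchair, Feng et al. pass a Gaussian command through a saturation and add a bounded penalty meant to keep the torque away from its limits. This paper asks whether such a penalty works when learning continues indefinitely. We consider GPOMDP with a constant learning rate, fixed Gaussian exploration and a linearly parameterized command, on an arbitrary finite-horizon system with bounded rewards. We assume that the saturation is a hard clip or includes some rounding or noise, that the baseline-corrected returns do not vanish, and that the features satisfy a condition met by tabular features and by Gaussian radial basis functions on a bounded set. We prove that the expected number of unsaturated commands in $N$ iterations is of order exactly $\sqrt N$. The controller therefore becomes bang-bang in time average, however small the learning rate and however large the penalty. With tabular features, a fixed initial state, negative returns and no baseline, both limits keep a nonvanishing probability at the first step, even if one of them is optimal. Under an additional excitation condition, logarithmic growth is the critical order for a parameter regularizer to prevent the collapse. The results are asymptotic, and their constants are not estimated.**

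***Index Terms*—Actuator saturation, bang-bang control, policy gradient, power-assisted wheelchairs, reinforcement learning.**

## I. Introduction

Power-assisted wheelchairs (PAWs) divide the work of propulsion between a user and a motor. The right division depends on fatigue dynamics that are unknown and change over time. A controller that keeps learning, with a learning rate that does not decay, is therefore attractive.

Feng, Buşoniu, Guerra and Mohammad [1] study two model-free methods for this task. One is GPOMDP [2], a form of REINFORCE [3], run at a constant rate with a smoothly saturated Gaussian command. They note that its parameters can diverge near the torque limits, and they add a bounded penalty to keep the mean torque inside the admissible interval. We ask what the penalized algorithm does in the long run.

The strongest results for constant rates suggest that it should behave well. With tabular softmax policies, REINFORCE converges to an optimal policy at any constant rate, both in bandits [4] and in finite-horizon Markov decision processes [5]. General results for smooth policies bound the average gradient norm [6]. They do not settle our question, because the gradient is also small deep in saturation. Known failures of policy gradient methods include examples of unbounded parameters [7], commitment to a bad arm under natural gradients [8], and loss of the learning signal at reward discontinuities [9].

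The closest work concerns bounded actions. Fujita and Maeda [10] prove that the usual gradient estimator has avoidable variance outside the action limits. Wang et al. [11] observe commands stuck in saturation. Seyde et al. [12] document that Gaussian policies often become bang-bang, and relate this to optimal control without action costs. To our knowledge, the long-run frequency of saturation has not been determined.

Here we determine its order, under Assumptions 1–3 below and with no regularity assumption on the dynamics. In expectation, only $\Theta(\sqrt N)$ commands of the first $N$ iterations are unsaturated. This gives a mechanism for bang-bang behavior that persists under quadratic energy costs. We also show that the guarantees of [4], [5] fail if softmax is replaced by a thresholded Gaussian, and we find the order of regularization needed to stop the collapse.

In one dimension, the underlying idea is classical: a drift confined near the origin cannot hold a random walk there [13], [14]. With several parameters, each state contributes a drift near its own hyperplane. There may be uncountably many intersecting hyperplanes, and the noise is parameter-dependent and possibly degenerate. Our main tool is a convex Lyapunov function that handles all the hyperplanes at once. It is inspired by the convex sets that Dupuis and Ishii [15] use for reflection on finitely many faces.

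Section II sets up the problem and Section III states the saturation results. Section IV applies them to the PAW, Section V treats regularization, and Section VI concludes. All proofs are in the Appendix.

**List of symbols**

| Symbol | Meaning |
|---|---|
| $k$, $K$ | Time step and horizon |
| $n$, $N$ | Iteration and number of iterations |
| $\lambda$, $\varphi$ | Parameter and feature vectors in $\mathbb R^M$ |
| $m$, $y$, $U$ | Mean command, command and delivered torque |
| $R_k$, $\Delta$ | Return from step $k$ and parameter increment |
| $p_\lambda$ | Visitation measure of the features |
| $S_N(I)$ | Number of commands in the interval $I$ |

## II. Modelling and Problem Statement

### A. System and Actuator

A trial starts from a state $x_0$ with a fixed distribution. The state $x_{k+1}$ is drawn from an arbitrary Markov kernel given $(x_k,U_k)$, so deterministic dynamics are included. The return from step $k$ is

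$$R_k=\sum_{j=k}^{K-1}r(x_j,U_j)+T(x_K)+\zeta. \tag{1}$$

The rewards $r,T$ are bounded and measurable, and any penalty is part of $r$. The term $\zeta$ is a bounded independent evaluation noise, which may be zero.

The controller issues the command

$$y_k=m_k+z_k,\qquad m_k=\lambda^T\varphi(x_k), \tag{2}$$

where the $z_k$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$ is fixed. The actuator delivers a torque $U_k\in[0,U_{max}]$ with law $\Pi(\cdot|y_k)$. We write $\Pi_m=\mathbb E\,\Pi(\cdot|m+z_k)$, and $\|\cdot\|$ for the total variation distance.

*Assumption 1:* There are laws $\Pi_+,\Pi_-$, a finite measure $\bar\Pi$ and constants $a,C>0$ such that, for all real $y,m$,

$$\|\Pi(\cdot|y)-\Pi_\pm\|\le Ce^{\mp ay},\qquad \Pi_m\le\bar\Pi. \tag{3}$$

The following actuators satisfy (3).

1. A hard clip. Here $\bar\Pi$ consists of atoms at the two limits and a multiple of Lebesgue measure between them.
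2. An error-function or tanh saturation, rounded to any finite grid containing the limits. Here $\bar\Pi$ is counting measure.
3. The same smooth saturations, followed by additive noise with a compactly supported Lipschitz density, and then clipped. Translation of this density is Lipschitz in total variation, and $\bar\Pi$ has the same form as in case 1.

In cases 1 and 2, $\Pi_-$ and $\Pi_+$ are the point masses at $0$ and $U_{max}$.

### B. Learning Algorithm

At iteration $n$, GPOMDP runs $N_\tau$ independent trials with parameters $\lambda_n$. It then sets $\lambda_{n+1}=\lambda_n+\Delta_n$, where

$$\Delta_n=\frac{\alpha}{N_\tau\sigma^2}\sum_{\varsigma=1}^{N_\tau}\sum_{k=0}^{K-1}\varphi(x_k^\varsigma)\,z_k^\varsigma\,\big(R_k^\varsigma-b_n(x_k^\varsigma,k)\big). \tag{4}$$

This is the standard unbiased form, in which each score multiplies the rewards that follow it. The rate $\alpha>0$ and the initial vector $\lambda_0$ are arbitrary. The baselines $b_n$ are uniformly bounded and may be learned from earlier iterations.

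*Assumption 2:* There is $c_0>0$ such that, for all $\lambda,k,x,U$ and every baseline $b$ in use,

$$\mathbb P\big(|R_k-b(x,k)|\ge c_0\ \big|\ x_k=x,\,U_k=U\big)\ge c_0. \tag{5}$$

This holds if there is no baseline and the returns are negative and bounded away from zero. It also holds for all bounded rewards and baselines if $\zeta$ is not constant, since a short interval cannot meet two separated parts of the support of $\zeta$.

Define the visitation measure, of total mass $K$, by

$$p_\lambda(\cdot)=\sum_{k=0}^{K-1}\mathbb P_\lambda\big(\varphi(x_k)\in\cdot\big). \tag{6}$$

*Assumption 3:* We have $0<\varphi_{min}\le|\varphi(x)|\le1$ for all $x$. Moreover, either $\varphi$ takes finitely many values, or there is $c_1>0$ such that

$$\int\big(\varphi(x)^Tv\big)^2\,p_\lambda(dv)\ge c_1\quad\text{for all }x,\lambda. \tag{7}$$

The upper bound $1$ is a normalization, obtained by rescaling $\lambda$ and $\alpha$. Gaussian radial basis functions (RBFs) on a bounded state set satisfy Assumption 3, because each of them has a positive lower bound there.

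### C. Problem Statement

Fix a bounded interval $I$ of positive length. A typical choice is the set of commands whose saturated value lies between 2% and 98% of $U_{max}$. Let $S_N(I)$ count the commands that fall in $I$ during the first $N$ iterations.

If the penalty serves its purpose, $S_N(I)$ grows linearly in $N$. We want its actual growth.

## III. Long-Run Saturation

### A. The Square-Root Law

Let $J(\lambda)$ be the expected return. Let $J_\infty(\lambda)$ be the expected return of the bang-bang policy that draws $U_k$ from $\Pi_+$ when $\lambda^T\varphi(x_k)\ge0$, and from $\Pi_-$ otherwise. The exponent in our main result does not depend on the dynamics, the rewards or the number of parameters.

*Proposition 1:* Under Assumptions 1–3, there are constants $c,C>0$ such that the following hold.

1. For all sufficiently large $N$,
$$c\sqrt N\le\mathbb E\,S_N(I)\le C\sqrt N. \tag{8}$$
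2. Almost surely, $S_N(I)=O(\sqrt N\log^2N)$.
3. For all $N\ge1$,
$$\frac1N\sum_{n<N}\mathbb E\,\big|J(\lambda_n)-J_\infty(\lambda_n)\big|\le\frac C{\sqrt N}. \tag{9}$$

In particular, the expected regret is linear whenever $\sup J>\sup J_\infty$, even if $\lambda_0$ is optimal.

Intuitively, a saturated step contributes almost nothing to the mean of (4), but it still contributes noise. A bounded penalty only changes the drift near the hyperplanes $\lambda^T\varphi(x)=0$, and the parameters spend most of their time far from these.

### B. Choice of the Limit

Saturation would be harmless if the optimal torque were at a limit and the algorithm selected that limit. The next result shows that this can also fail.

*Proposition 2:* Let Assumption 1 hold. Suppose that the features are standard basis vectors, $x_0$ is deterministic, $b_n=0$, and $R_k\le-c_0<0$ for all $k$. Then there is $c>0$ such that, for both signs and all sufficiently large $N$,

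$$\mathbb P\big(\pm\lambda_N^T\varphi(x_0)\ge c\sqrt N\big)\ge c. \tag{10}$$

For example, take two actions with rewards $-1$ and $-2$. Softmax REINFORCE converges almost surely to the better action at every constant rate [4]. If the action is instead selected by the sign of a Gaussian command, the worse action keeps a nonvanishing probability at every constant rate.

## IV. Application to the Assistance Problem

Consider the human-wheelchair model and either RBF configuration of [1]. Let the output of the error-function saturation be rounded to a finite grid containing the limits, however fine. Then Assumption 1 holds. The states reachable in $K$ steps form a bounded set, so Assumption 3 holds.

The stage cost in [1, Eqs. (32)–(33)] is $\frac12U^2+w_3P(U)$, where $P$ is continuous and nonnegative and $P(0)=P(U_{max})=1$. This cost has a positive minimum on $[0,U_{max}]$. The terminal reward is nonpositive and no baseline is used. Thus the penalty itself ensures Assumption 2.

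By Proposition 1, the fraction of steps with torque strictly between $0$ and $U_{max}$ tends to zero almost surely, for every $w_3>0$. A bang-bang policy pays the full penalty at every step. With the values $w_3=800$ and $K=200$ of [1], (9) gives

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E\,J(\lambda_n)\le-w_3K=-160000.$$

For comparison, [1] reports a return of $-82017$ after 8000 trials. Saturation also wastes energy: a bang-bang sequence of mean $\bar U>0$ has $U_{max}/\bar U$ times the quadratic cost of the constant torque $\bar U$.

*Remark 1:* These conclusions do not contradict the simulations of [1], since the collapse may take a very long time when $\alpha$ is small. Our results do not cover decaying rates, PoWER, or the estimator of [10]. Nor do they cover a smooth saturation with infinite resolution and no noise, which violates (3).

## V. Regularization Needed to Prevent Saturation

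Since bounded penalties in the return fail, we consider a correction applied directly to the parameters:

$$\lambda_{n+1}=\lambda_n+\Delta_n+\psi(\lambda_n). \tag{11}$$

*Proposition 3:* Under Assumptions 1–3, the update (11) has the following properties.

1. Suppose that $M\ge2$ and that the second largest eigenvalue of $\int vv^Tp_\lambda(dv)$ has a positive lower bound independent of $\lambda$. Then there is $\eta_0>0$ such that $\mathbb E\,S_N(I)=O(\sqrt N)$ for every bounded measurable $\psi$ with $\limsup_{|\lambda|\to\infty}|\lambda||\psi(\lambda)|<\eta_0$.
2. There is $\eta_1<\infty$ such that $\psi(\lambda)=-\eta\lambda/(1+|\lambda|^2)$ gives $\liminf_N\mathbb E\,S_N(I)/N>0$ for every $\eta>\eta_1$.

The eigenvalue condition holds, for example, if $\varphi(x_0)$ is random and not confined to a line through the origin.

The correction in part 2 is a gradient step on $\frac\eta2\log(1+|\lambda|^2)$. Under the eigenvalue condition, this regularizer fails for small $\eta$ and prevents the collapse for large $\eta$. Every regularizer whose gradient is bounded and $o(1/|\lambda|)$ fails. Part 2 guarantees a positive fraction of unsaturated commands, but says nothing about their optimality.

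## VI. Conclusion

Under Assumptions 1–3, constant-rate GPOMDP issues only $\Theta(\sqrt N)$ unsaturated commands in expectation over $N$ iterations. These assumptions hold for the PAW design of [1] at any finite torque resolution, whatever positive weight its penalty receives. A controller of this kind that learns indefinitely needs another safeguard, such as direct regularization of its parameters. Two open problems are to estimate the time to collapse as $\alpha\to0$, and to extend Proposition 2 to overlapping features.

## Appendix

Positive constants $c,C$ may change from line to line. They never depend on $n$, $N$, the current parameters or the current baseline. We write $\mathbb E_n,\mathbb P_n$ for conditioning on the iterations before $n$, and set

$$h(m)=\sqrt{1+m^2},\qquad\omega(m)=(1+m^2)^{-2},\qquad\langle w\rangle_\lambda=\int w(\lambda^Tv)\,p_\lambda(dv).$$

By (4), $|\Delta_n|\le C\sum_{\varsigma,k}|z_k^\varsigma|$. Hence the increments have uniformly Gaussian tails.

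### A. Drift and Noise of One Update

*Lemma 1:* Let $\Delta$ be the increment (4) at $\lambda$, and let $p=p_\lambda$. There are constants $\kappa(t,\rho)>0$ and a finite measure $\nu$ on $\{\varphi_{min}\le|v|\le1\}$, independent of $\lambda$ and the baseline, such that for all $e\in\mathbb R^M$ and $t,\rho>0$,

$$|e^T\mathbb E\Delta|\le C\int|e^Tv|\exp(-a|\lambda^Tv|)\,p(dv), \tag{12}$$

$$\mathbb P(|e^T\Delta|\ge t)\ge\kappa(t,\rho)\,p\{v:|e^Tv|\ge\rho\}, \tag{13}$$

$$p(dv)\le\mathbb P(|v^T\Delta|\ge1)\,\nu(dv). \tag{14}$$

*Proof of (12):* Condition on $x_k$ and put $Q(y)=\mathbb E[R_k\mid x_k,y_k=y]$. Suppose $m_k\ge0$. By (3), there is a number $Q_+$ with $|Q(y)-Q_+|\le C\exp(-ay)$ for all $y$. Since $z_k$ is centered,

$$\big|\mathbb E[z_k(R_k-b)\mid x_k]\big|=\big|\mathbb E[z_k(Q(m_k+z_k)-Q_+)\mid x_k]\big|\le C\exp(-am_k).$$

The case $m_k<0$ is symmetric. Summing over $k$ gives (12).

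*Proof of (13):* Fix $k$. Condition on the first trial up to $x_k$ and on all other trials. Suppose $|e^T\varphi(x_k)|\ge\rho$ and, by symmetry, $m_k\ge0$.

Let $W$ collect $U_k$ and all later variables of the first trial, including $\zeta$. With $\bar\alpha=\alpha/(N_\tau\sigma^2)$, we can write

$$e^T\Delta=f_0(W)+f_1(W)z_k,\qquad|f_1(W)|\ge\bar\alpha\rho\,|R_k-b|.$$

Let $\mathcal Q_z$ be the law of $W$ given $z_k=z$. It depends on $z$ only through $\Pi(\cdot|m_k+z)$. By (3), there is a constant $Z>0$ with $\|\mathcal Q_z-\mathcal Q_{z'}\|\le c_0/2$ for all $z,z'\ge Z$.

Put $d=2t/(\bar\alpha\rho c_0)$ and $q(z)=\mathcal Q_z(|f_0+f_1z|\ge t)$. When $|R_k-b|\ge c_0$, at least one of $f_0+f_1z$ and $f_0+f_1(z+d)$ has modulus at least $t$. Thus (5) gives

$$q(z)+q(z+d)\ge c_0/2\qquad(z\ge Z).$$

Hence $\int_Z^{Z+2d}q\ge dc_0/2$. The Gaussian density is bounded below on this interval, so the conditional probability of $|e^T\Delta|\ge t$ is at least some $\kappa'(t,\rho)>0$. Removing the conditioning and averaging over $k$ proves (13), with $\kappa=\kappa'/K$.

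*Proof of (14):* If $\varphi$ takes finitely many values, apply (13) with $e=v$. We may take for $\nu$ the counting measure on these values, divided by $\kappa(1,\varphi_{min}^2)$.

For the other case, suppose $|e|\le1$ and $\int(e^Tv)^2dp\ge c_1$. Then $p\{|e^Tv|\ge\rho\}\ge c_1-K\rho^2$. Taking $\rho^2=c_1/(2K)$ in (13) gives

$$\mathbb P(|e^T\Delta|\ge t)\ge c(t)>0. \tag{15}$$

By (7), this applies to every feature vector $e$.

Now replace the action law $\Pi_{m_k}$ by $\bar\Pi$ at each step of the trial. By induction on $k$, the law of $x_k$ is dominated by a finite measure independent of $\lambda$. So $p\le\bar\nu$ for a fixed finite measure $\bar\nu$, and $\nu=\bar\nu/c(1)$ satisfies (14). ∎

### B. A Convex Lyapunov Function

Call $(\Delta,p)$ *admissible* if $\Delta$ is an integrable random vector, $p$ is a finite measure on $\{\varphi_{min}\le|v|\le1\}$, and (13)–(14) hold with the fixed $\kappa,\nu$. This definition does not involve $\lambda$.

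For a convex Lipschitz function $F$ with a chosen subgradient $F'$, define

$$\Gamma F(\lambda)=\mathbb E\big[F(\lambda+\Delta)-F(\lambda)-F'(\lambda)^T\Delta\big]\ge0.$$

The operator $\Gamma$ is additive. If $F=\max_iF_i$ and index $i$ attains the maximum at $\lambda$, the choice $F'(\lambda)=F_i'(\lambda)$ gives $\Gamma F(\lambda)\ge\Gamma F_i(\lambda)$.

On $[m-1,m+1]$ we have $h''\ge(3(1+m^2))^{-3/2}$. By convexity, for $|\delta|\ge1$,

$$h(m+\delta)-h(m)-h'(m)\delta\ge\tfrac1{11}(1+m^2)^{-3/2}\ge\tfrac1{11}\omega(m). \tag{16}$$

*Lemma 2:* Let $A\ge1$ and let $V\subseteq\mathbb R^M$ be a subspace with orthogonal projection $P_V$. There is a nonnegative convex Lipschitz function $F$, with $F$ and $F'$ depending only on $P_V\lambda$, such that for every $\lambda$ and every admissible pair,

$$\Gamma F(\lambda)\ge\int_V\big(1+A|v^TF'(\lambda)|\big)\,\omega(\lambda^Tv)\,p(dv). \tag{17}$$

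*Proof:* We use induction on $\dim V$. For $V=\{0\}$, take $F=0$. In the induction step it suffices to consider $\lambda\in V$.

*Step 1: a function for each direction.* Fix a unit vector $\theta\in V$ and put $V'=V\cap\theta^\perp$. Let $F_\theta$ be the function for $V'$, with Lipschitz constant $\ell$. Set

$$\beta=4(2\ell+3),\qquad\Lambda=11\big(2+2A(\beta+\ell)\big).$$

The sets $D=\{v\in V:0<|\theta^Tv|\le2\rho\}$ decrease to the empty set as $\rho\downarrow0$. We can therefore choose $\rho\in(0,\frac12]$ with $A\Lambda\nu(D)\le1$. Define

$$B(\lambda)=\frac\beta\rho\,h(\theta^T\lambda)+2F_\theta(\lambda)+\Lambda\int_Dh(v^T\lambda)\,\nu(dv). \tag{18}$$

The gradient of the last term has norm at most $1/A$. Write $u=|\theta^T\lambda|$ and $s=|P_{V'}\lambda|$.

*Step 2: $B$ satisfies (17) when $s\le\rho|\lambda|$ and $|\lambda|$ is large.* We split the integral in (17) into three parts, and bound each by $\Gamma$ of a different term of (18).

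- For $v\in V'$, we have $1+A|v^TB'|\le2(1+A|v^TF_\theta'|)$. This part is at most $2\Gamma F_\theta$, by induction.
- For $v\in D$, we have $1+A|v^TB'|\le2+2A(\beta+\ell)=\Lambda/11$. By (16) and (14), $\Gamma$ of the last term is at least $\frac\Lambda{11}\int_D\omega(\lambda^Tv)\,p(dv)$, which suffices.
- For $|\theta^Tv|>2\rho$, the bound $u\ge\frac34|\lambda|$ gives $|\lambda^Tv|\ge2\rho u-s\ge\rho|\lambda|/2$. This part is therefore at most $C|\lambda|^{-4}p\{|\theta^Tv|\ge2\rho\}$. By (16) and (13), $\Gamma$ of the first term is at least $c(1+|\lambda|^2)^{-3/2}p\{|\theta^Tv|\ge2\rho\}$. The latter dominates beyond a radius that does not depend on the admissible pair.

*Step 3: growth when $s>\rho|\lambda|$.* In this region, $|v^T\lambda|\le2\rho u+s\le3s$ for $v\in D$. Also $u\le|\lambda|-s^2/(2|\lambda|)\le|\lambda|-\rho s/2$. Hence

$$\frac\rho\beta B(\lambda)\le u+\frac\rho\beta(2\ell+3)s+C\le|\lambda|-\frac{\rho s}4+C\le\Big(1-\frac{\rho^2}4\Big)|\lambda|+C.$$

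Put $\delta_\theta=(1+\rho^2/4)\rho/\beta$ and $G_\theta=\delta_\theta B$. Then $G_\theta(\lambda)<|\lambda|$ when $s>\rho|\lambda|$ and $|\lambda|$ is large.

On the other hand, $G_\theta\ge(1+\rho^2/4)u$ everywhere. So $G_\theta(\lambda)\ge|\lambda|$ on an open cone containing $\theta$.

*Step 4: gluing.* By compactness, finitely many of these open cones cover the unit sphere of $V$. Let $G$ be the maximum of the corresponding $G_\theta$, and let $\delta$ be the smallest corresponding $\delta_\theta$. Then $G(\lambda)\ge|\lambda|$ on $V$.

By Step 3, for large $|\lambda|$ every maximizing $\theta$ satisfies $s\le\rho|\lambda|$, so Step 2 applies to it. Thus there is $r_0$ such that

$$\Gamma G(\lambda)\ge\int_V\big(\delta+A|v^TG'(\lambda)|\big)\,\omega(\lambda^Tv)\,p(dv)\qquad(|\lambda|>r_0). \tag{19}$$

*Step 5: the bounded remainder.* Let $C_0$ be the maximum of $G$ on $\{|\lambda|\le r_0\}$, and put $\tilde F=\max(G,C_0)$. Where $G>C_0$, the function $\tilde F$ inherits (19).

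Where $G\le C_0$, we have $|\lambda|\le C_0$, and we choose $\tilde F'=0$. Then

$$\Gamma\tilde F(\lambda)\ge\mathbb P\big(|P_V\Delta|\ge2C_0+1\big)\ge\delta'p(V)$$

for a constant $\delta'>0$. The last inequality follows by applying (13) to the vectors of an orthonormal basis of $V$. Indeed, each $v\in V$ with $|v|\ge\varphi_{min}$ has a coordinate of modulus at least $\varphi_{min}/\sqrt M$.

Since $\omega\le1$, the function $F=\tilde F/\min(\delta,\delta')$ satisfies (17). ∎

### C. Proof of Proposition 1

*Upper bounds.* Choose $A\ge1$ such that $C\exp(-a|m|)\le A\omega(m)$ for all $m$, with $C$ from (12). Take $F$ from Lemma 2 with $V=\mathbb R^M$. By (12) and (17),

$$\mathbb E F(\lambda+\Delta)-F(\lambda)=\Gamma F(\lambda)+F'(\lambda)^T\mathbb E\Delta\ge\langle\omega\rangle_\lambda. \tag{20}$$

Taking $e=\lambda$ in (12) shows that $|\lambda^T\mathbb E\Delta|\le C$. Therefore

$$2\lambda^T\mathbb E\Delta+\mathbb E|\Delta|^2\le C,\qquad\mathbb E|\lambda_N|^2\le|\lambda_0|^2+CN. \tag{21}$$

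Summing (20), and using that $F$ is nonnegative and Lipschitz, we obtain

$$\sum_{n<N}\mathbb E\langle\omega\rangle_{\lambda_n}\le\mathbb EF(\lambda_N)\le C\sqrt N. \tag{22}$$

Put $w_I(m)=\mathbb P(m+z_0\in I)$. Then $\mathbb ES_N(I)=N_\tau\sum_{n<N}\mathbb E\langle w_I\rangle_{\lambda_n}$. Since $w_I\le C\omega$, the upper bound in (8) follows.

Markov's inequality gives $\mathbb P(S_{2^j}(I)>j^22^{j/2})\le C/j^2$. The Borel–Cantelli lemma and the monotonicity of $S_N(I)$ prove part 2.

By (3), $\Pi_m$ is within $C\omega(m)$ of $\Pi_+$ for $m\ge0$, and of $\Pi_-$ for $m<0$. Couple a trial with its bang-bang counterpart until their torques first differ. A difference occurs with probability at most $C\langle\omega\rangle_\lambda$. The returns are bounded, so (22) proves part 3.

*Lower bound.* Put $Z_N=\sum_{n<N}\mathbb E\langle\exp(-a|\cdot|)\rangle_{\lambda_n}$. Restrict the law of $\varphi(x_0)$ to a set of feature vectors with positive mass and diameter at most $\varphi_{min}$, and call this restriction $\mu$. Then $\mu\le p_\lambda$ for every $\lambda$, and any two vectors of the set have inner product at least $\varphi_{min}^2/2$.

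Fix $e$ in this set and consider the martingale

$$Y_N=\sum_{n<N}e^T(\Delta_n-\mathbb E_n\Delta_n).$$

The means $\mathbb E_n\Delta_n$ are uniformly bounded. Apply (13) with $t$ exceeding this bound by one and $\rho=\varphi_{min}^2/2$. It shows that each increment of $Y_N$ has conditional variance at least $c$, uniformly in $e$. Thus $\mathbb EY_N^2\ge cN$.

Burkholder's inequality gives $\mathbb EY_N^4\le CN^2$. By Hölder's inequality,

$$\mathbb E|Y_N|\ge(\mathbb EY_N^2)^{3/2}(\mathbb EY_N^4)^{-1/2}\ge c\sqrt N.$$

Together with (12), this yields

$$\mathbb E|e^T\lambda_N|\ge c\sqrt N-|\lambda_0|-CZ_N. \tag{23}$$

For the opposite estimate, we use

$$|m+\delta|-|m|\le\operatorname{sgn}(m)\,\delta+2|\delta|\mathbf 1_{\{|\delta|\ge|m|\}}.$$

Since $\Delta_n$ has Gaussian tails, this implies

$$\mathbb E_n|e^T\lambda_{n+1}|-|e^T\lambda_n|\le|e^T\mathbb E_n\Delta_n|+C\exp(-a|e^T\lambda_n|). \tag{24}$$

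Sum (24), integrate against $\mu(de)$, and use (12) and $\mu\le p_{\lambda_n}$. We get $\int\mathbb E|e^T\lambda_N|\,\mu(de)\le|\lambda_0|+CZ_N$. Comparison with (23) gives $Z_N\ge c\sqrt N-C$.

For each $\varepsilon>0$ there is $L$ with $\exp(-a|m|)\le\mathbf 1_{[-L,L]}(m)+\varepsilon\omega(m)$ for all $m$. Taking $\varepsilon$ small and using (22), we find, for large $N$,

$$\sum_{n<N}\mathbb E\langle\mathbf 1_{[-L,L]}\rangle_{\lambda_n}\ge c\sqrt N. \tag{25}$$

The function $w_I$ has a positive minimum on $[-L,L]$, which completes the proof of (8). ∎

### D. Proof of Proposition 2

Assumptions 2 and 3 hold under the stated hypotheses. Put $e=\varphi(x_0)$ and $X_n=e^T\lambda_n$. Every feature equals $e$ or is orthogonal to it, so (12) gives

$$|e^T\mathbb E_n\Delta_n|\le C\exp(-a|X_n|).$$

We may therefore repeat (23)–(25) with $Z_N$ replaced by $\sum_{n<N}\mathbb E\exp(-a|X_n|)$. For all sufficiently large $L$ and $N$, this gives

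$$\sum_{n<N}\mathbb P(|X_n|\le L)\ge c\sqrt N. \tag{26}$$

Suppose that $z_0\le-Z$ in the first trial and that all other exploration variables lie in $[-1,1]$. Then $e^T\Delta_n\ge\bar\alpha c_0Z-C$. Hence $\mathbb P_n(e^T\Delta_n\ge t)\ge c(t)>0$ for every $t$.

For $L\ge1$, define $f(x)=h(\max(x,L))-h(L)$, so that $0\le f(x)\le x_+$. We bound the conditional mean increment of $f(X_n)$ in three cases.

- If $X_n>L$, compare $f$ with the convex minorant $h(x_+)-h(L)$, which equals $f$ at $X_n$. Inequality (16) holds for this minorant at $X_n$. The mean increment is thus at least $c(1+X_n^2)^{-3/2}-C\exp(-aX_n)$, with constants independent of $L$. It is nonnegative once $L$ is large.
- If $|X_n|\le L$, then $f(X_n)=0$, and a jump of at least $2L+1$ has probability bounded below. The mean increment is at least a positive constant.
- If $X_n<-L$, then $f(X_n)=0$ and the increment is nonnegative.

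By (26), $\mathbb E(X_N)_+\ge\mathbb Ef(X_N)\ge c\sqrt N$. By (21), $\mathbb EX_N^2\le CN$. The Paley–Zygmund inequality gives (10) for the positive sign. The negative sign follows in the same way, using $z_0\ge Z$. ∎

### E. Proof of Proposition 3

*Part 1.* Put $H(\lambda)=\sqrt{1+|\lambda|^2}$. The eigenvalue condition provides a unit vector $e\perp\lambda$ with $\int(e^Tv)^2dp_\lambda\ge c$, so (15) holds for $e$.

View $H$ as the norm of $(1,\lambda)$ in $\mathbb R^{M+1}$. Since $(0,e)$ is orthogonal to this vector,

$$H(\lambda+\Delta)-H(\lambda)-H'(\lambda)^T\Delta\ge\frac{(e^T\Delta)^2}{2(H(\lambda)+|\Delta|)}.$$

By (15) and the uniform tails, the event $\{|e^T\Delta|\ge1,\ |\Delta|\le C\}$ has probability bounded below for large $C$. Hence $\Gamma H\ge c_2/H$ for some $c_2>0$.

Let $F_1=(A+1)F+H$, with $F$ as in (20), and let $\ell_1$ be its Lipschitz constant. Since $|\mathbb E\Delta|\le A\langle\omega\rangle_\lambda$,

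$$\mathbb EF_1(\lambda+\Delta+\psi(\lambda))-F_1(\lambda)\ge\langle\omega\rangle_\lambda+\frac{c_2}{H(\lambda)}-\ell_1|\psi(\lambda)|.$$

Set $\eta_0=c_2/\ell_1$. The right side is then at least $\langle\omega\rangle_\lambda$ outside some ball.

Let $C_0$ be the maximum of $F_1$ on that ball, and put $F_2=\max(F_1,C_0)$. Where $F_1>C_0$, the mean increment of $F_2$ is at least $\langle\omega\rangle_\lambda$. The set $\{F_1\le C_0\}$ is bounded, and so is $\psi$. On this set, (15) with large $t$ bounds the mean increment of $F_2$ below by a positive constant. As $\langle\omega\rangle_\lambda\le K$, the mean increment is at least $c\langle\omega\rangle_\lambda$ everywhere.

Both $\psi$ and $\lambda^T\psi$ are bounded, so $\mathbb E|\lambda_N|^2\le|\lambda_0|^2+CN$ still holds. This gives $\sum_{n<N}\mathbb E\langle\omega\rangle_{\lambda_n}\le C\sqrt N$, and part 1 follows.

*Part 2.* Let $2\eta_1$ be the constant in the first inequality of (21). The mean increment of $|\lambda|^2$ under (11) is at most

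$$2\eta_1+2\lambda^T\psi+|\psi|^2+2|\psi|\,|\mathbb E\Delta|.$$

This quantity is bounded above, and it tends to $2(\eta_1-\eta)<0$ as $|\lambda|\to\infty$. Hence, for some radius $r_1$,

$$0\le\mathbb E|\lambda_N|^2\le|\lambda_0|^2-cN+C\sum_{n<N}\mathbb P(|\lambda_n|\le r_1).$$

The sum therefore grows linearly. When $|\lambda_n|\le r_1$, the first command lies in $I$ with probability bounded below. ∎

## References

[1] Feng, G., Buşoniu, L., Guerra, T. M., & Mohammad, S. (2019). Data-efficient reinforcement learning for energy optimization of power-assisted wheelchairs. *IEEE Transactions on Industrial Electronics*, 66(12).

[2] Baxter, J., & Bartlett, P. L. (2001). Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15, 319-350.

[3] Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 229-256.

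[4] Mei, J., Dai, B., Agarwal, A., Vaswani, S., Raj, A., Szepesvári, C., & Schuurmans, D. (2024). Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. In *Advances in Neural Information Processing Systems*.

[5] Robertson, S., Chu, T., Dai, B., Schuurmans, D., Szepesvári, C., & Mei, J. (2025). REINFORCE converges to optimal policies with any learning rate. In *Advances in Neural Information Processing Systems*.

[6] Yuan, R., Gower, R. M., & Lazaric, A. (2022). A general sample complexity analysis of vanilla policy gradient. In *International Conference on Artificial Intelligence and Statistics*.

[7] Phansalkar, V. V., & Thathachar, M. A. L. (1995). Local and global optimization algorithms for generalized learning automata. *Neural Computation*, 7(5), 950-973.

[8] Chung, W., Thomas, V., Machado, M. C., & Le Roux, N. (2021). Beyond variance reduction: Understanding the true impact of baselines on policy optimization. In *International Conference on Machine Learning*.

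[9] Kumar, N., Areyan Viqueira, E., & Greenwald, A. (2026). Zero collapse: A failure mode of policy gradient methods in discontinuous reward environments. arXiv:2605.30896.

[10] Fujita, Y., & Maeda, S. (2018). Clipped action policy gradient. In *International Conference on Machine Learning*.

[11] Wang, C., Wu, Y., Vuong, Q., & Ross, K. (2020). Striving for simplicity and performance in off-policy DRL: Output normalization and non-uniform sampling. In *International Conference on Machine Learning*.

[12] Seyde, T., Gilitschenski, I., Schwarting, W., Stellato, B., Riedmiller, M., Wulfmeier, M., & Rus, D. (2021). Is bang-bang control all you need? Solving continuous control with Bernoulli policies. In *Advances in Neural Information Processing Systems*.

[13] Harrison, J. M., & Shepp, L. A. (1981). On skew Brownian motion. *Annals of Probability*, 9(2), 309-313.

[14] Menshikov, M., Popov, S., & Wade, A. (2017). *Non-homogeneous Random Walks: Lyapunov Function Methods for Near-Critical Stochastic Systems*. Cambridge University Press.

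[15] Dupuis, P., & Ishii, H. (1991). On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports*, 35(1), 31-62.
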